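# Sharp Error Rate and Spurious Eigenvalues of the High-dimensional Hayashi–Yoshida Estimator under Poisson Sampling

Claude

*Autonomous unpublished manuscript*

**Summary.** The Hayashi–Yoshida matrix of $p$ stocks is studied for driftless Brownian log prices, observed without noise at independent Poisson times with intensities of order $n$, where $p\lesssim n\le p^{O(1)}$. The covariance matrix $\Sigma$ is arbitrary, subject to a bounded diagonal and a bounded inverse. We show that the relative error in operator norm has exact order $\chi\sqrt{p/n}+\|\Sigma\|\log n/n$, where $\chi$ is an explicit function of $\Sigma$ and the intensities. The number of trades per stock needed for consistency and positive definiteness is therefore of order $p$ for bounded $\Sigma$. In a one-factor market it is $p\log p$ under equal liquidity and $p^2$ under unequal liquidity. In the last case, for $n\ll p^2$, the estimator has spurious eigenvalues of both signs and of size $p/\sqrt n$. We find their joint limit law.

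**Keywords:** Asynchronicity, Integrated Covariance, Market mode, Positive definiteness, High-frequency data.

## 1 Introduction

Different stocks trade at different instants. Covariances computed after forcing their prices onto a common grid are biased, an effect that goes back to Epps [1]. The estimator of Hayashi and Yoshida [2] avoids the grid and is unbiased. For a large portfolio, however, accurate entries are not enough. The matrix should assess the risk of every portfolio correctly, it should be positive definite, and its leading eigenvalues should reflect the market and not the trading times. This paper determines, under Poisson trading, how much data these properties require.

For a fixed pair of stocks the estimator is well understood; see [3] for the central limit theorem and [4] for moderate deviations under Poisson sampling. For many stocks, estimators built pair by pair are usually controlled entry by entry, and then combined with exposure constraints or a factor structure [5, 6]. Summing the entrywise errors gives the bound $p/\sqrt n$ in operator norm, where $n$ is the number of trades per stock. With synchronous data the relative error of the realized covariance matrix is only of order $\sqrt{p/n}$, whatever the true covariance (see [7]).

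Random matrix theory gives finer information. Zheng and Li [8] found the limiting spectral distribution of the realized covariance matrix, and Xia and Zheng [9] allowed for noise. In the related problem of missing observations, Jurczak and Rohde [10] found the positive definiteness threshold for identity covariance, and spiked models are treated in [11]. Chakrabarti and Sen [12] began the spectral study of the Hayashi–Yoshida matrix, which they compute on all-refresh data. They obtain a limiting distribution by assuming that this matrix is close to a weighted sample covariance matrix and that $\|\Sigma\|=O(p^\delta)$ with $\delta<1/6$. They propose to read the top eigenvalue as the market mode and the other eigenvalues outside the bulk as sectors, following [13]. They also see positive definiteness fail in a simulation based on market data. A market mode has $\|\Sigma\|\asymp p$, so these questions lie outside their theorem.

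We treat the original estimator, computed from all trades, and put no further restriction on $\|\Sigma\|$. Prices are Brownian without drift or noise, trading times are independent Poisson processes with comparable intensities, and the inverse correlation matrix is bounded. For $p\lesssim n\le p^{O(1)}$, Theorem 1 gives matching upper and lower bounds for the relative error, at both ends of the spectrum. It yields the following critical sample sizes (Corollary 1).

| Covariance matrix | Liquidity | Trades needed per stock |
|---|---|---|
| bounded norm | equal or unequal | $p$ |
| market mode | equal | $p\log p$ |
| market mode | unequal | $p^2$ |

In the last case the crude bound $p/\sqrt n$ is attained. Each stock records a move of the market with a delay that depends on its liquidity, and the estimation error turns these delays into additional factors. Theorem 3 describes the resulting eigenvalues in a one-factor model. With $L$ liquidity classes there are exactly $L-1$ positive and $L-1$ negative ones at the scale $p/\sqrt n$, even if there are no sectors at all. It also follows that discarding trades of the liquid stocks at random lowers the required sample size from $p^2$ to $p\log p$.

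Section 2 sets up the model and Section 3 lists the published inequalities that we use. Section 4 proves the error rate and Section 5 the limit law. Section 6 works out an example, and Section 7 concludes. Three lemmas are proved in the Appendix.

## 2 Integrated Covariance Matrix and Asynchronicity

The log prices follow $dX_t=\sigma\,dW_t$ on $[0,1]$, so the integrated covariance matrix is $\Sigma=\sigma\sigma^T$. The rows of $\sigma$ are denoted by $\sigma_i$, and prices are scaled so that $\Sigma_{ii}\le1$. Fix $K\ge2$. Stock $i$ is observed at the open, at the close, and at the points of a Poisson process of intensity $n\theta_i$, with $\theta_i\in[1,K]$. These processes, which we call clocks, are independent of each other and of $W$.

Put $\Theta=\operatorname{diag}(\theta_i)$ and $\Lambda=\|\Sigma\|\le p$. Constants implied by $\lesssim$ depend only on $K$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

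### 2.1 Hayashi–Yoshida estimator

By Brownian scaling we take the day to be $[0,n]$ and the clocks $\Pi_i$ to have rates $\theta_i$. We extend the clocks to $\mathbb R$ and keep paths constant outside $[0,n]$. Write $I\in\Pi_i$ if $I=(a,b)$ is the open interval between two consecutive points, and put $x(I)=x_b-x_a$. The estimator is
$$H=\frac1nB(X,X),\qquad B(x,y)_{ij}=\sum_{I\in\Pi_i}\sum_{J\in\Pi_j}x^i(I)\,y^j(J)\,\mathbf 1\{I\cap J\ne\emptyset\}.$$

### 2.2 Overlapping intervals

Let $I_i(s)$ be the interval of $\Pi_i$ that contains $s$, and put
$$O_{ij}(s,t)=\mathbf 1\{I_i(s)\cap I_j(t)\neq\emptyset\},\qquad d_i(s,t)=\operatorname{dist}(t,I_i(s)).$$
Both depend only on the clock points between $s$ and $t$. Given the clocks,
$$n(H_{ij}-\Sigma_{ij})=\mathcal W_2(O_{ij}\,\sigma_i\otimes\sigma_j),\tag{1}$$
where $\mathcal W_2$ is the double Wiener–Itô integral over $[0,n]^2$. Recall that $\mathbb E\,\mathcal W_2(f)^2\le2\|f\|_{L^2}^2$.

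For $j\ne i$ we have $\mathbb E[O_{ij}\mid\Pi_i]=e^{-\theta_jd_i}$ and $\mathbb EO_{ij}(s,t)=\kappa_{\theta_i\theta_j}(|t-s|)$, where
$$\kappa_{ab}(x)=\int_0^\infty ae^{-ay}e^{-b(x-y)_+}\,dy=\frac{ae^{-bx}-be^{-ax}}{a-b}\le(1+x)e^{-x}.\tag{2}$$
The quotient is read as a limit when $a=b$. Also $\mathbb EO_{ii}=e^{-\theta_i|t-s|}$. In particular $\mathbb E\|H-\Sigma\|_{HS}^2\lesssim p^2/n$.

For $y\in\mathbb R^p$ define the vector-valued functions
$$g_i[y]=\sum_jy_j\sigma_jO_{ij},\qquad \bar g_i[y]=\sum_jy_j\sigma_je^{-\theta_jd_i}$$
on $[0,n]^2$. Conditioning on $\Pi_i$ shows that the $p$ terms of their difference are orthogonal. Hence
$$\mathbb E\|g_i[y]-\bar g_i[y]\|_{L^2}^2\lesssim n\|y\|^2.\tag{3}$$

## 3 Norms of Random Matrices

For $G=\sum_\alpha g_\alpha A_\alpha$ with independent standard normal $g_\alpha$, let
$$v(G)^2=\sup_{\|M\|_{HS}=1}\mathbb E\langle G,M\rangle^2 .$$
We use four published results, in which $C$ is universal.

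**(F1)** For $d\times d$ matrices with $d\ge2$,
$$\mathbb E\|G\|^2\le C\big(\|\mathbb EG^*G\|+\|\mathbb EGG^*\|+v(G)^2\log^3d\big).$$
This is due to Bandeira, Boedihardjo and van Handel [14, Corollary 2.2 and Lemma 2.5], combined with the equivalence of Gaussian moments.

**(F2)** For independent random vectors $\xi_1,\dots,\xi_N$ in a Hilbert space, Rudelson's inequality [15, 16] gives
$$\mathbb E\Big\|\sum_k\xi_k\otimes\xi_k\Big\|\le C\Big\|\sum_k\mathbb E\,\xi_k\otimes\xi_k\Big\|+C\log(2N)\,\mathbb E\max_k\|\xi_k\|^2 .$$

**(F3)** Let $Y_i$ be independent, with independent copies $Y_i'$, and let the kernels $h_{ij}$ take values in a normed space. By [17, Theorem 3.1.1],
$$\mathbb E\Big\|\sum_{i\ne j}h_{ij}(Y_i,Y_j)\Big\|\le C\,\mathbb E\Big\|\sum_{i\ne j}h_{ij}(Y_i,Y'_j)\Big\|.$$

**(F4)** A nonzero polynomial $f\ge0$ of degree at most four in Gaussian variables satisfies $\mathbb P(f\le t\,\mathbb Ef)\le Ct^{1/4}$ (Carbery and Wright [18]).

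## 4 Spectral Analysis of the High-dimensional Hayashi–Yoshida Estimator

We make the following assumptions ($\mathcal A$).

- ($\mathcal A_1$) $p\to\infty$ and $p/K\le n\le p^K$.
- ($\mathcal A_2$) $\Sigma_{ii}\le1$ for all $i$, and $\Sigma\succeq K^{-1}I$.
- ($\mathcal A_3$) Prices and clocks are as in Section 2.

The relative error is
$$\Delta=\Sigma^{-1/2}H\Sigma^{-1/2}-I .$$
Its norm is the largest relative error in the variance of a portfolio, and $H\succ0$ exactly when $\lambda_{\min}(\Delta)>-1$. Its spectrum does not change when a stock is rescaled, so ($\mathcal A_2$) only asks for a bounded inverse correlation matrix. Define
$$\Gamma=\Big(\frac{\Sigma_{ij}}{\theta_i+\theta_j}\Big)_{ij}=\int_0^\infty e^{-x\Theta}\Sigma e^{-x\Theta}dx,\qquad \chi^2=1+\|\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\|,$$
$$\rho_n=\chi\sqrt{p/n},\qquad \tau_n=\Lambda\log n/n,\qquad r_n=\rho_n+\tau_n .$$
The number $\chi$ is large when some hedged portfolio stops being hedged after its positions are reweighted by $e^{-x\theta_i}$.

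**Theorem 1.** *Under ($\mathcal A$), $\mathbb E\|\Delta\|\lesssim r_n$. Moreover, for every sequence $\delta_n\downarrow0$,*
$$\mathbb P\big(\lambda_{\max}(\Delta)\ge\delta_nr_n\ \text{ and }\ \lambda_{\min}(\Delta)\le-\delta_nr_n\big)\to1 .$$

**Corollary 1.** *Assume ($\mathcal A$) and let $n^*=\chi^2p+\Lambda\log p$. Then $\|\Delta\|\to0$ in probability if and only if $n/n^*\to\infty$, and in that case $\mathbb P(H\succ0)\to1$. If $n/n^*\to0$, then $\lambda_{\min}(H)\to-\infty$ in probability. Furthermore:*

1. *If $\Lambda$ is bounded, then $n^*\asymp p$.*
2. *If all rates are equal and $\Lambda\asymp p$, then $n^*\asymp p\log p$.*
3. *Let $\Sigma=\beta\beta^T+\Sigma_0$ with $0\preceq\Sigma_0\preceq KI$ and $\|\beta\|\to\infty$. If $\|\beta\|^{-2}\sum_i\beta_i^2\delta_{\theta_i}$ converges to a law that is not a point mass, then $n^*\asymp p\|\beta\|^2$. This is $p^2$ when $\|\beta\|^2\asymp p$.*
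4. *If each trade of stock $i$ is kept independently with probability $1/\theta_i$, the estimator computed from the remaining trades has $\mathbb E\|\Delta\|\lesssim\sqrt{p/n}+p\log n/n$.*

*Proof.* We have $\log n\asymp\log p$. So $r_n\to0$ is equivalent to $n/n^*\to\infty$, and $r_n\to\infty$ is equivalent to $n/n^*\to0$. Also $\lambda_{\min}(H)\le(1+\lambda_{\min}(\Delta))/K$ whenever the right side is negative. This proves the general statements.

Always $\chi^2\le1+K\Lambda/2$, and $\chi^2\le3/2$ for equal rates. This gives parts 1, 2 and 4 and the upper bound in part 3.

For the lower bound let $\bar\nu$ be the probability measure in part 3, with mean $\bar\theta$, and put $u_i=\beta_i(\theta_i-\bar\theta)/\|\beta\|$. Then $u\perp\beta$, so $u^T\Sigma u\lesssim1$. On the other hand
$$u^T\Gamma u\ge\|\beta\|^2\int_0^\infty\operatorname{Cov}_{\bar\nu}(\theta,e^{-x\theta})^2dx,$$
and the integral has a positive limit. ∎

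### 4.1 The upper bound

The first assertion of Theorem 1 is the case $S=\Sigma^{-1/2}$ of the next result.

**Proposition 1.** *Assume ($\mathcal A$). Let $S$ be a deterministic $p\times p$ matrix with $\|S\|^2\le K$, and put $\chi_S^2=1\vee\|S(\Sigma+\Gamma)S^T\|$. Then, for every unit vector $v$,*
$$\mathbb E\|S(H-\Sigma)S^T\|\lesssim\chi_S\sqrt{p/n}+\tau_n,\tag{4}$$
$$\mathbb E|v^TS(H-\Sigma)S^Tv|\lesssim\chi_S\sqrt{p/n}\;(\chi_S^2/p)^{1/8}.\tag{5}$$

*Proof.* In this proof write $\chi$ for $\chi_S$. Put $m=p+\Lambda\log n$ and $\epsilon=(\chi^2/p)^{1/4}\lesssim1$.

*Step 1: decoupling.* Let $(X',\Pi')$ be an independent copy of $(X,\Pi)$. The paths $Y_\pm=(X\pm X')/\sqrt2$ are again independent copies of $X$, and
$$B(X,X)-B(X',X')=B(Y_+,Y_-)+B(Y_-,Y_+).$$
By Jensen's inequality, every seminorm $\mathcal N$ satisfies
$$n\,\mathbb E\,\mathcal N(H-\Sigma)\le2\,\mathbb E\,\mathcal N(B(X,X')).\tag{6}$$
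Define
$$D_{ij}=\sum_{I\in\Pi_i}X^i(I)\,\Xi_j(I),\qquad \Xi_j(I)=\sum_{J\in\Pi_j'}X'^j(J)\mathbf 1\{I\cap J\ne\emptyset\}.$$
By (F3), applied given $X$ and $X'$, the off-diagonal part of $B(X,X')$ may be replaced by that of $D$. All entries of both matrices have second moment $O(n)$. So the diagonals contribute $O(\sqrt{p/n})$ to (4) and $O(n^{-1/2})$ to (5), and it suffices to bound $D$.

Let $\mathbb E_\Pi$ and $\mathbb E_{\Pi'}$ denote averaging over one set of clocks. Write $D=D^{00}+D^{10}+D^{01}+D^{11}$, where
$$D^{00}=\mathbb E_\Pi\mathbb E_{\Pi'}D,\qquad D^{10}=(1-\mathbb E_\Pi)\mathbb E_{\Pi'}D,\qquad D^{11}=(1-\mathbb E_\Pi)(1-\mathbb E_{\Pi'})D .$$
The transpose of the remaining term $D^{01}$ has the law of $D^{10}$.

*Step 2: the term $D^{00}$.* Put $U(x)=Se^{-x\Theta}\sigma$. This function and its first two derivatives have Hilbert–Schmidt norm $\lesssim\sqrt p\,e^{-x}$.

For a unit vector $v$, the function $f=U^Tv$ satisfies $\|f(0)\|^2+\|f\|_{L^2}^2\le\chi^2$. Integration by parts gives $\|f'\|_{L^2}^2\lesssim\chi\sqrt p=\epsilon^2p$. Applying $\|g(x)\|^2\le2\|g\|_{L^2}\|g'\|_{L^2(x,\infty)}$ to $g=f$ and $g=f'$, we get
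$$\|U(x)\|^2\lesssim\epsilon^2p\,e^{-x},\qquad\|U'(x)\|^2\lesssim\epsilon p\,e^{-x}.\tag{7}$$
Also
$$\int_0^\infty U((x-y)_+)U((x-y)_+)^Tdx=S(y\Sigma+\Gamma)S^T\preceq(1+y)\chi^2I.\tag{8}$$

The matrix $SD^{00}S^T$ is bilinear in $dW$ and $dW'$. Its coefficient tensor $\mathcal T$ has four slots: $dW$, $dW'$, row and column. By (2), $\mathcal T(s,t)=\mathcal T_0(|t-s|)$ on $[0,n]^2$, with
$$\mathcal T_0(x)=-\int_0^\infty U'(y)\otimes U((x-y)_+)\,dy .$$
The first factor occupies slots 1 and 3, and the second occupies slots 2 and 4. We bound the norms that appear in Lemma 2.

A flattening that separates slots 1 and 2 is the restriction of a convolution operator. Its norm is at most the integral of the corresponding norm of $\mathcal T_0(|x|)$. Hence
$$\|\mathcal T\|_{13},\ \|\mathcal T\|_{14}\lesssim\iint\|U'(y)\|_{HS}\|U((x-y)_+)\|_{HS}\,dx\,dy\lesssim p,$$
$$\|\mathcal T\|_{2}\lesssim\iint\|U'(y)\|_{HS}\|U((x-y)_+)\|\,dx\,dy\lesssim\epsilon p .$$
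For the other flattenings, Minkowski's inequality, (7) and (8) give
$$\|\mathcal T\|_4\lesssim\chi\sqrt n\int\|U'(y)\|_{HS}\sqrt{1+y}\,dy\lesssim\chi\sqrt{np},$$
$$\|\mathcal T\|_{34}\lesssim\chi\sqrt n\int\|U'(y)\|\sqrt{1+y}\,dy\lesssim\chi\sqrt{\epsilon np}.\tag{9}$$
Since $\kappa_{ab}=\kappa_{ba}$, slots 1 and 3 obey the same bounds as slots 2 and 4. Finally $\|\mathcal T\|_{HS}^2\lesssim np^2=\epsilon^{-4}\chi^2np$. Lemma 2 with $d=\lceil2+\epsilon^{-10}\rceil$ yields
$$\mathbb E\|SD^{00}S^T\|^2\lesssim\chi^2np\,(1+\epsilon\log^6d)\lesssim\chi^2np .$$

*Step 3: the terms $D^{10}$ and $D^{11}$.* We use the measure $\mu$, the notation $\langle I\rangle$, the regular paths and the weight $\omega(I)=p+\|X(I)\|^2$ defined before Lemma 3. Both $X$ and $X'$ are regular except with probability $O(1/n)$. Since $\mathbb E\|D\|^2_{HS}\lesssim np^2$, the exceptional event contributes $O(p)$ to the expected norms. Fix a regular $X$.

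Let $\bar\Xi=\mathbb E_{\Pi'}\Xi$. The matrices $S(D^{10})^T$ and $S(D^{11})^T$ are the operators $N_\Psi$ of Lemma 3 for $\Psi=S\bar\Xi$ and $\Psi=S(\Xi-\bar\Xi)$. Since $\mathbb E\,\Xi_j(I)^8\lesssim\langle I\rangle^4$, in both cases $\mathbb E\psi\lesssim p$. It remains to bound $\|T_\Psi\|$, which is the squared norm of
$$G_\Psi:\mathbb R^p\to L^2(\omega\mu),\qquad v\mapsto\langle\Psi(\cdot),v\rangle .$$

Let $R:L^2(\omega\mu)\to L^2(\mathbb R)$ be the integral operator with kernel $e^{-\operatorname{dist}(t,I)/2}$. By Cauchy–Schwarz,
$$|Rf(t)|^2\le\int e^{-\operatorname{dist}(t,I)/2}\langle I\rangle\,\omega\,d\mu\cdot\int e^{-\operatorname{dist}(t,I)/2}\frac{f^2}{\langle I\rangle}\,\omega\,d\mu .$$
The first factor is $O(m)$ by regularity. Integrating over $t$ gives $\|R\|^2\lesssim m$.

For $\Psi(I)=S\bar\Xi(I)=\int_0^nU(\operatorname{dist}(t,I))\,dW'_t$, the operator $G=G_\Psi$ is Gaussian. We have
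$$\|\mathbb EG^*G\|\le\chi^2\int(|I|+2)\,\omega\,d\mu\lesssim\chi^2np .$$
Comparison of kernels with that of $R$ gives $\|\mathbb EGG^*\|\lesssim p\|R\|^2$ and, by (7), $v(G)^2\lesssim\chi\sqrt p\,\|R\|^2$. As $m\lesssim p\log n$, Lemma 1 with $d=p^2$ gives
$$\mathbb E\|G\|^2\lesssim\chi^2np+pm+\chi\sqrt p\,m\log^3n\lesssim\chi^2np+m^2 .$$

For $\Psi=S(\Xi-\bar\Xi)$, fix a regular $X'$ as well. Then $G_\Psi=N_{\Psi'}S^T$, where $N_{\Psi'}$ is formed from $X'$, $\Pi'$ and
$$\Psi'(J)=\mathbf 1\{\,\cdot\cap J\ne\emptyset\}\in L^2(\omega\mu).$$
The overlap indicator is dominated by the kernel of $R'^*R$, where $R'$ is the analogue of $R$ for $X'$. Hence $\|T_{\Psi'}\|\lesssim m^2$. Jensen's inequality gives
$$\|\Psi'(J)\|^8\lesssim\langle J\rangle^3\int\mathbf 1\{I\cap J\neq\emptyset\}\,\omega(I)^4\,d\mu(I),$$
so $\int\|\Psi'\|^8d\mu\lesssim\int\langle I\rangle\omega^4d\mu\lesssim np^4$. Lemma 3 now gives $\mathbb E_{\Pi'}\|G_\Psi\|^2\lesssim m^2+np$.

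Inserting these two bounds in Lemma 3, we find that $SD^{10}S^T$ and $SD^{11}S^T$ have expected norm $\lesssim\chi\sqrt{np}+m$. Since $p/n\lesssim\sqrt{p/n}$, this proves (4).

*Step 4: quadratic forms.* Let $u=S^Tv$. By (9), $\mathbb E(u^TD^{00}u)^2\lesssim\epsilon\chi^2np$. Given $X,X',\Pi'$, the rows of $D$ are independent, so
$$\mathbb E\big(u^T(D^{10}+D^{11})u\big)^2\le\sum_iu_i^2\,\mathbb E(Du)_i^2\lesssim\int|I|\,\mathbb E\langle u,\Xi(I)\rangle^2d\mu\lesssim\chi^2n .$$
The last step uses $\mathbb E\langle u,\bar\Xi(I)\rangle^2\le(|I|+2)\chi^2$ and the orthogonality of the coordinates of $\Xi-\bar\Xi$. By Jensen's inequality the same bound holds for $D^{10}$, and hence for $D^{01}$. This proves (5). ∎

### 4.2 The lower bound

Let $S=\Sigma^{-1/2}$. By passing to subsequences we may assume that either $\tau_n=O(\rho_n)$ or $\tau_n/\rho_n\to\infty$.

**Case 1: $\tau_n=O(\rho_n)$.** The matrix $V=I+S\Gamma S$ has norm $\chi^2$ and trace at most $Kp$. Let $v$ be a top unit eigenvector and put $u=Sv$. Let $P$ be the spectral projection of $V$ on $[0,8K^2]$. Its kernel has dimension at most $p/(8K)$. We first show that
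$$\lim_{t\downarrow0}\ \limsup_{p\to\infty}\ \mathbb P(\|P\Delta v\|\le t\rho_n)=0.\tag{10}$$

The matrix $A=SPS$ satisfies $A_{kk}\le K$ and $\operatorname{tr}A\ge7p/8$, and $\|u\|^2\le K$. So there is a set $\mathcal K$ of at least $p/(4K)$ indices $k$ with $A_{kk}\ge1/2$ and $u_k^2\le8K^2/p$. For $k\in\mathcal K$ put
$$y^k=u+u_kAe_k/A_{kk}.$$
Since $(Ae_k)^T(\Sigma+\Gamma)Ae_k\le8K^2A_{kk}$, for large $p$ each $y=y^k$ satisfies
$$\tfrac12\le y^T\Sigma y\le2,\qquad y^T(\Sigma+\Gamma)y\ge\chi^2/2,\qquad\|y\|^2\le2K .$$

Represent $X=\tilde\sigma\tilde W+(2K)^{-1/2}Z$ with independent standard Brownian motions $\tilde W$ and $Z$. Then $\tilde\sigma\tilde\sigma^T\succeq\Sigma/2$. Given the clocks, the part of $n(H-\Sigma)u$ that is bilinear in $Z^k$ and $\tilde W$ has kernel
$$(2K)^{-1/2}\Big[e_k\otimes\sum_ju_j\tilde\sigma_jO_{kj}+u_k\sum_je_j\otimes\tilde\sigma_jO_{kj}\Big].$$
These parts are orthogonal to each other and to the rest. Apply $PS$ and take the component along the unit vector $PSe_k/\sqrt{A_{kk}}$. The bracket becomes $\sqrt{A_{kk}}\sum_jy_j^k\tilde\sigma_jO_{kj}$. Therefore
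$$\mathbb E\big[\|P\Delta v\|^2\mid\Pi\big]\gtrsim n^{-2}\sum_{k\in\mathcal K}\|g_k[y^k]\|_{L^2}^2.\tag{11}$$

We bound each term in two ways.

- If $t\in I_k(s)$, then $O_{kj}(s,t)=1$ for all $j$. So $\|g_k[y]\|^2\ge\frac12\sum_{I\in\Pi_k}|I\cap[0,n]|^2$. By Cauchy–Schwarz this is at least $n/(4K)$ with probability tending to one.
- If $\Pi_k$ has a point in $[n/4,n/2]$, integrate over $s\le n/4$ and over $t$ to the right of $I_k(s)$. This gives $\|\bar g_k[y]\|^2\ge\frac n4(y^T\Gamma y-1)\ge\frac n4(\chi^2/2-3)$.

Fix $\eta>0$. Use the second bound and (3) when $\chi$ exceeds a constant depending on $\eta$, and the first bound otherwise. We obtain $\|g_k[y^k]\|^2\ge c_\eta\chi^2n$ with probability at least $1-\eta$. By Markov's inequality this holds for at least half of $\mathcal K$ with probability at least $1-2\eta$. On that event the right side of (11) is $\gtrsim c_\eta\rho_n^2$. Now (10) follows from (F4), applied given the clocks.

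By (5), $|v^T\Delta v|=O_P(\rho_n(\chi^2/p)^{1/8})$. By (4) for the matrix $PS$, $\|P\Delta P\|=O_P(\sqrt{p/n}+\tau_n)$. The latter is both $O_P(\rho_n)$ and $O_P(\rho_n\log n/\chi)$. So each of the two quantities is $O_P(\rho_n)$, and their product is $o_P(\rho_n^2)$.

Put $\lambda=\delta_nr_n=o(\rho_n)$ and fix a sign. If $\lambda_{\max}(\pm\Delta)<\lambda$, then $M=\lambda I\mp\Delta$ is positive definite, so $\|PMv\|^2\le\|PMP\|\,v^TMv$. This implies
$$(\|P\Delta v\|-\lambda)_+^2\le(\lambda+\|P\Delta P\|)(\lambda+|v^T\Delta v|)=o_P(\rho_n^2).$$
By (10), this event has probability tending to zero.

**Case 2: $\tau_n/\rho_n\to\infty$.** Here $\Lambda\log n/p\to\infty$, and in particular $\Lambda\to\infty$. The extreme eigenvalues will come from a single large move of the leading factor.

Let $\beta$ be a top eigenvector of $\Sigma$ with $\|\beta\|^2=\Lambda$. Then $|\beta_i|\le1$, and $X=\beta F+Z$ with $F$ a standard Brownian motion independent of $Z$. Let $f$ be one of the functions $t$ and $\min(t,1-t)$ on $[0,1]$. Let $f_b$ be its translate to $[b,b+1]$, extended by constants. The variables $\xi_b=\int f_b'\,dF$, for $0\le b<\lfloor n\rfloor$, are independent and standard normal.

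Fix $M>0$ and choose $a_n$ with $\lfloor n\rfloor\,\mathbb P(\xi_0>a_n)=M$, so that $a_n^2\sim2\log n$. Every event $\mathcal F$ satisfies
$$\mathbb P(\mathcal F)\le e^{-M}+M\max_b\mathbb P(\mathcal F\mid\xi_b>a_n).\tag{12}$$
Given $\xi_b>a_n$, the path has the law of $X+z\beta f_b$. Here $z=\xi^*-\xi_b$, and $\xi^*$ is an independent normal variable conditioned to exceed $a_n$. Thus $z^2/\log n\to2$ in probability. Write $\Delta^*$ for the relative error of this path. All estimates below are uniform in $b$.

Let $\pi_i$ be the restriction of $\Pi_i$ to $(b,b+1)$, and let $N_i$ be its number of points. Put
$$w_i=\beta_ie^{\theta_i}\big(\theta_i^{-1}\mathbf 1\{N_i=1\}-\mathbf 1\{N_i=0\}\big),\qquad v=Sw,\qquad u=\Sigma^{-1}w .$$
The $w_i$ are independent and centred, and $\|v\|^2+\|u\|^2\lesssim\Lambda$. We have
$$n\,v^T\Delta^*v=n\,v^T\Delta v+2z\,u^TB(X,\beta f_b)u+z^2\,u^TB(\beta f_b,\beta f_b)u.\tag{13}$$

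For the first term, resample all clocks inside $(b,b+1)$. By (1), this changes $H$ by $O_P(p/n)$ in Hilbert–Schmidt norm, and it makes $H$ independent of $v$. So (5) bounds the first term by $O_P(n\Lambda\rho_n)$.

For the second term, $\mathbb EB(X,\beta f_b)_{ij}^2\lesssim\beta_j^2$, which gives the bound $O_P(\Lambda\sqrt{p\Lambda\log n})$. Both terms are $o_P(\Lambda^2\log n)$.

The last quadratic form in (13) is $\sum_{ij}u_iu_j\beta_i\beta_j\,k(\pi_i,\pi_j)$. Here $k(\pi,\pi')$ is the Hayashi–Yoshida sum of $f_b$ with itself, and $|k|\le1$. Let $\varrho$ be the law of one uniform point minus the point mass at the empty configuration. Put $\Lambda'=\sum_i\beta_i^2(\Sigma^{-1})_{ii}\in[\Lambda,K\Lambda]$.

For a bounded function $\phi$, the sum
$$\sum_iu_i\beta_i\phi(\pi_i)=\sum_{i,l}\beta_i\phi(\pi_i)(\Sigma^{-1})_{il}\,w_l$$
has mean $\Lambda'\int\phi\,d\varrho$. Centring $\phi(\pi_i)$ and using $\|\Sigma^{-1}\|\le K$ shows that its variance is $O(\Lambda)$. Hence
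$$\Lambda'^{-2}\sum_{ij}u_iu_j\beta_i\beta_j\,k(\pi_i,\pi_j)\to q:=\iint k\,d\varrho\,d\varrho\tag{14}$$
in probability whenever $k$ is a finite sum of products of bounded functions.

This extends to every bounded $k$. Indeed, $\varrho$ and the laws of the $\pi_i$ have bounded densities with respect to the Poisson law $P_K$ of rate $K$. By Cauchy–Schwarz, a bounded remainder of norm $\eta$ in $L^2(P_K\otimes P_K)$ contributes $O(\eta\Lambda^2)$ in mean off the diagonal. On the diagonal it contributes $O(\Lambda)$.

If either configuration is empty, then $k=f(1)^2$. For single points at $t_1<t_2$, exactly one pair of intervals fails to overlap, and $k=f(1)^2-f(t_1)(f(1)-f(t_2))$. Therefore
$$q=-\tfrac1{12}\ \text{ for } f(t)=t,\qquad q=\tfrac1{16}\ \text{ for } f(t)=\min(t,1-t).$$
By (13) and (14), for each sign one of the two choices gives $\lambda_{\max}(\pm\Delta^*)\ge c\tau_n$ with probability tending to one. The constant $c>0$ depends only on $K$. Apply (12) and let $M\to\infty$. This completes the proof of Theorem 1. ∎

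### 4.3 Time-varying covolatility

The theorem extends to a time-varying covolatility, without a product form for it.

- ($\mathcal A_4$) On the original day $[0,1]$, $dX_t=\sigma_tdW_t$ with $\sigma_t$ deterministic. The integrated covariance $\Sigma=\int_0^1\sigma_t\sigma_t^Tdt$ satisfies $K^{-1}\Sigma\preceq\sigma_t\sigma_t^T\preceq K\Sigma$ for all $t$.

**Theorem 2.** *Theorem 1 and Corollary 1 remain true when the price model in ($\mathcal A_3$) is replaced by ($\mathcal A_4$).*

*Proof.* Inequality (6) is unchanged. Add to $X$ and $X'$ independent Gaussian martingales with spot covariance $K\Sigma-\sigma_t\sigma_t^T$. By Jensen's inequality, the right side of (6) is at most $K$ times its value in the constant model. So Proposition 1 holds.

In Case 1, write $X$ as $K^{-1/2}$ times a path of the constant model plus an independent Gaussian martingale. By orthogonality, (11) persists with a smaller constant.

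In Case 2, replace $\beta$ by $K^{-1/2}\beta$, so that $\beta\beta^T\preceq\sigma_t\sigma_t^T$. The remaining estimates use only (5) and the boundedness of the spot variances. ∎

## 5 Spectral Analysis under a Market Mode and Unequal Liquidity

We return to constant $\sigma$ and add the assumptions ($\mathcal B$).

- ($\mathcal B_1$) $\Sigma=\beta\beta^T+\Sigma_0$, with $K^{-1}I\preceq\Sigma_0\preceq KI$ and $p^{-1}\operatorname{tr}\Sigma_0\to s_0$.
- ($\mathcal B_2$) $\nu_p=p^{-1}\sum_i\beta_i^2\delta_{\theta_i}$ converges weakly to a measure $\nu$ whose support has $L$ points, where $2\le L\le\infty$.
- ($\mathcal B_3$) $n/p^2\to0$.

Thus all eigenvalues of $\Sigma$ but the first lie in $[1/K,K]$.

Let $\mathcal H$ be the space of functions in $L^2(\nu)$ with integral zero, and let $\mathsf B$ be a standard Brownian motion. Let $\mathcal G$ and $\mathcal C$ be the compressions to $\mathcal H$ of the integral operators on $L^2(\nu)$ with kernels
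$$\mathcal G(a,b)=2\int_0^\infty\kappa_{ab}(x)\,d\mathsf B_x,$$
$$\mathcal C(a,b)=\frac{2s_0}{a+b}+\frac{2ab}{a+b}\int\frac{a+b+\theta}{\theta(a+\theta)(b+\theta)}\,\nu(d\theta).$$
The proof will show that $\mathcal C$ is positive. Define the random compact operator
$$\mathcal L=\begin{pmatrix}\mathcal G&\mathcal C^{1/2}\\ \mathcal C^{1/2}&0\end{pmatrix}\quad\text{on }\mathcal H\oplus\mathcal H .$$
Let $\zeta_1^+\ge\zeta_2^+\ge\cdots$ be its positive eigenvalues and $\zeta_1^-\le\zeta_2^-\le\cdots$ its negative eigenvalues. Finite lists are continued by zeros.

**Theorem 3.** *Assume ($\mathcal A_1$)–($\mathcal A_3$) and ($\mathcal B$), and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $H$. Then $\lambda_1/p\to\nu([1,K])$ in probability, and for every fixed $k$,*
$$\frac{\sqrt n}{p}\big(\lambda_2,\dots,\lambda_{k+1};\ \lambda_p,\dots,\lambda_{p-k+1}\big)\ \xrightarrow{d}\ \big(\zeta_1^+,\dots,\zeta_k^+;\ \zeta_1^-,\dots,\zeta_k^-\big).$$
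*Almost surely, $\mathcal L$ has exactly $L-1$ positive and $L-1$ negative eigenvalues.*

*Proof.* Take $\sigma_i=(\beta_i,\sigma_{0i})$, where $\sigma_0\sigma_0^T=\Sigma_0$, and let $e_0$ be the coordinate vector of the factor. Put $\mathcal E=\frac{\sqrt n}{p}(H-\Sigma)$, so that $\mathbb E\|\mathcal E\|_{HS}^2\lesssim1$.

For a continuous $\phi$ on $[1,K]$, let $x_\phi=p^{-1/2}(\beta_i\phi(\theta_i))_i$. Then $\langle x_\phi,x_{\phi'}\rangle\to\int\phi\phi'\,d\nu$. In Steps 1 and 2, constants may depend on $\phi$.

*Step 1: the action of $\mathcal E$ on $x_\phi$.* By (1),
$$(\mathcal Ex_\phi)_i=(p\sqrt n)^{-1}\mathcal W_2(\sigma_i\otimes g_i[x_\phi]).$$
By (3), replacing $g_i$ by $\bar g_i$ changes this vector by $O(1/p)$ in expected squared norm. The same is true of dropping the idiosyncratic coordinates of $\bar g_i$, whose norm is $O(e^{-d_i})$. The factor coordinate of $\bar g_i$ is $\sqrt p\,h_i$, where
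$$h_i=\hat\phi(d_i),\qquad\hat\phi(x)=\int e^{-ax}\phi(a)\,\nu_p(da).$$
Separating $h_i$ into its mean and its fluctuation gives
$$\mathcal Ex_\phi=x_{\mathcal G_n\phi}+p^{-1/2}\eta^\phi+o_P(1).\tag{15}$$
Here $\mathcal G_n$ is the integral operator with respect to $\nu_p$ with kernel $n^{-1/2}\mathcal W_2(\kappa_{ab}(|t-s|)\,e_0\otimes e_0)$, and
$$\eta_i^\phi=n^{-1/2}\mathcal W_2(\mathsf f_i),\qquad \mathsf f_i=\big(\beta_i(h_i-\mathbb Eh_i),\ \sigma_{0i}h_i\big)\otimes e_0 .$$

Any linear combination of the variables $\int\phi'\,\mathcal G_n\phi\,d\nu_p$ is a centred Gaussian quadratic form. Its eigenvalues are $O(n^{-1/2})$, because its kernel is $n^{-1/2}$ times an integrable convolution kernel. Its variance converges to that of the same combination for the kernel $\mathcal G$. So these variables converge jointly in law to their counterparts for $\mathcal G$.

*Step 2: the vector $\eta^\phi$.* Suppose $\int\phi\,d\nu=0$. We claim that
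$$\|\operatorname{Cov}(\eta^\phi)\|=O(1),\qquad p^{-1}\|\eta^\phi\|^2\to\langle\phi,\mathcal C\phi\rangle\ \text{ in probability}.\tag{16}$$

The kernel $\mathsf f_i(s,t)$ depends only on the points of $\Pi_i$ between $s$ and $t$. Its $L^4(\mathbb P)$ norm is $O(e^{-c|t-s|})$. Let $c_{ij}=\operatorname{Cov}(\eta_i,\eta_j\mid\Pi)$, which is $1/n$ times a double integral of products of these kernels. Independence over disjoint time intervals gives $\operatorname{Var}c_{ij}=O(1/n)$.

Conditional fourth cumulants are sums of cyclic integrals of four kernels, multiplied by $n^{-2}$. By Hölder's inequality they are $O(1/n)$ in $L^1$. Consequently, uniformly in $i$ and $j$,
$$\operatorname{Cov}(\eta_i^2,\eta_j^2)=2(\mathbb Ec_{ij})^2+O(1/n).$$
For $i\neq j$ we have $\mathbb Ec_{ij}=\Sigma_{0,ij}\,n^{-1}\iint\mathbb Eh_i\,\mathbb Eh_j$. So $\operatorname{Cov}(\eta)$ is the entrywise product of $\Sigma_0$ with a Gram matrix of bounded diagonal, plus a bounded diagonal matrix. Its norm is therefore bounded, and $\operatorname{Var}(p^{-1}\|\eta\|^2)=O(1/p+1/n)$.

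By stationarity,
$$\mathbb E\eta_i^2=\beta_i^2\int_0^\infty\operatorname{Var}\big(h_i(0,x)+h_i(x,0)\big)dx+2\Sigma_{0,ii}\int_0^\infty\mathbb Eh_i(0,x)^2dx+O(1/n).\tag{17}$$
For a clock of rate $\theta$, put $y=d(0,x)$ and $y'=d(x,0)$. Conditioning on the first and last points in $(0,x)$ gives
$$J_1=\int_0^\infty\mathbb Ee^{-ay-by}dx=\frac1\theta+\frac1{a+b},$$
$$J_2=\int_0^\infty\mathbb Ee^{-ay-by'}dx=\frac1\theta+\frac{\theta(a+b+\theta)}{(a+b)(a+\theta)(b+\theta)},$$
$$J_3=\int_0^\infty\kappa_{\theta a}\kappa_{\theta b}\,dx=\frac1{2\theta}+\frac{(a+b+\theta)(a+b+2\theta)}{2(a+b)(a+\theta)(b+\theta)} .$$
The first integral in (17) is thus the quadratic form in $\phi\,\nu_p$ with the positive semidefinite kernel
$$2J_1+2J_2-4J_3=\frac{2ab\,(a+b+\theta)}{\theta(a+b)(a+\theta)(b+\theta)},\qquad\theta=\theta_i .$$
The second integral has kernel $J_1$. Its constant term disappears in the limit, because $\int\phi\,d\nu_p\to0$. Averaging (17) over $i$ proves (16).

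*Step 3: reduction to finite rank.* Let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials of $\nu$. There are $L$ of them, and $\phi_1,\phi_2,\dots$ form a basis of $\mathcal H$. Fix $q<L$, and write $x_k=x_{\phi_k}$ and $\eta^k=\eta^{\phi_k}$.

Let $Q$ be the projection on $\beta^\perp$. Let $R$ be the projection on the orthogonal complement of $x_0,\dots,x_q$, and $\mathsf R_q$ the projection in $L^2(\nu)$ on the orthogonal complement of $\phi_0,\dots,\phi_q$. Then $Q-R=\sum_{k=1}^qx_kx_k^T+o(1)$. Define
$$\mathcal E_q=\sum_{k,l=1}^q\Big(\int\phi_k\,\mathcal G_n\phi_l\,d\nu_p\Big)x_kx_l^T+p^{-1/2}\sum_{k=1}^q\big(x_k(\eta^k)^T+\eta^kx_k^T\big).$$
By (16), $p^{-1/2}\langle x_l,\eta^k\rangle\to0$ in probability. So (15) gives
$$\|Q\mathcal EQ-\mathcal E_q\|\le\|R\mathcal ER\|+2\Big(\sum_{k=1}^q\|Rx_{\mathcal G_n\phi_k}\|^2\Big)^{1/2}+o_P(1).$$

Put $\varepsilon_t(a)=e^{-ta}$. Then $\chi_R^2\le2K+p\int_0^\infty\|Rx_{\varepsilon_t}\|^2dt$, and (4) with $S=R$ yields
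$$\limsup_{p\to\infty}\ (\mathbb E\|R\mathcal ER\|)^2\lesssim\int_0^\infty\|\mathsf R_q\varepsilon_t\|^2dt .$$
Regarding $\kappa(t)$ as an integral operator on $L^2(\nu)$, we also have
$$\limsup_{p\to\infty}\ \sum_{k=1}^q\mathbb E\|Rx_{\mathcal G_n\phi_k}\|^2\le4\int_0^\infty\|\mathsf R_q\kappa(t)\|_{HS}^2\,dt .$$
If $L<\infty$, both bounds vanish for $q=L-1$. If $L=\infty$, both tend to zero as $q\to\infty$, by dominated convergence.

Let $\mathcal G_q$ and $\mathcal C_q$ be the matrices of $\mathcal G$ and $\mathcal C$ on $\phi_1,\dots,\phi_q$. By (16) and polarization, the Gram matrix of $x_1,\dots,x_q,p^{-1/2}\eta^1,\dots,p^{-1/2}\eta^q$ tends to $\operatorname{diag}(I,\mathcal C_q)$. By Step 1, the nonzero eigenvalues of $\mathcal E_q$ therefore converge in law to those of
$$\begin{pmatrix}\mathcal G_q&\mathcal C_q^{1/2}\\ \mathcal C_q^{1/2}&0\end{pmatrix}.$$
These are the nonzero eigenvalues of the compression of $\mathcal L$ to $\operatorname{span}(\phi_1,\dots,\phi_q)\oplus\mathcal H$, and these compressions converge to $\mathcal L$ in norm. By Weyl's inequality, the $k$ largest and $k$ smallest eigenvalues of $Q\mathcal EQ$ on $\beta^\perp$ converge jointly to the $\zeta_j^\pm$.

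*Step 4: return to $H$.* Let $H_Q$ be the compression of $H$ to $\beta^\perp$. By ($\mathcal B_3$), $\frac{\sqrt n}pH_Q=Q\mathcal EQ+o(1)$. The remaining diagonal block of $H$ is $\alpha=\|\beta\|^2+O_P(p/\sqrt n)$. The off-diagonal block $\mathsf b$ has norm $O_P(p/\sqrt n)$. This gives the limit of $\lambda_1/p$. Moreover,
$$H\succeq\frac\alpha2\oplus\Big(H_Q-\frac{2\|\mathsf b\|^2}{\alpha}I\Big).$$
Together with interlacing, this shows $\lambda_{j+1}(H)=\lambda_j(H_Q)+O_P(p/n)$ uniformly in $j$. The convergence in law follows.

*Step 5: the number of eigenvalues.* We have
$$\langle\phi,\mathcal C\phi\rangle\ge2s_0\int_0^\infty\Big(\int e^{-ta}\phi(a)\,\nu(da)\Big)^2dt .$$
So $\mathcal C$ is injective, by uniqueness of Laplace transforms. The $2q\times2q$ matrix in Step 3 is then nonsingular, and its quadratic form vanishes on a subspace of dimension $q$. Its signature is therefore $(q,q)$. This holds for every $q<L$, and $\dim\mathcal H=L-1$. ∎

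## 6 An Example with Two Liquidity Classes

Let all variances equal one and all correlations equal $\gamma\in(0,1)$. Let half of the stocks have rate $a$ and the other half rate $b\ne a$. Every eigenvalue of $\Sigma$ but the first equals $1-\gamma$.

Here $\mathcal H$ has dimension one. So $\mathcal G$ is a centred normal variable and $\mathcal C$ is a number, with
$$\mathcal C\ge\frac{\gamma(1-\gamma)(a-b)^2}{4ab(a+b)} .$$
For $p\lesssim n\ll p^2$, Theorem 3 gives
$$\frac{\sqrt n}p(\lambda_2,\lambda_p)\xrightarrow{d}\frac12\Big(\mathcal G+\sqrt{\mathcal G^2+4\mathcal C},\ \mathcal G-\sqrt{\mathcal G^2+4\mathcal C}\Big),\qquad\frac{n}{p^2}\lambda_2\lambda_p\to-\mathcal C .$$
Each of the two eigenvalues has a random limit, but their product does not.

For $\gamma=0.4$, $a=1$ and $b=10$ we get $\sqrt{\mathcal C}\ge0.21$. At $p=500$ and $n=1000$, the limit formula puts the geometric mean of $\lambda_2$ and $|\lambda_p|$ at $3.3$ or more. The corresponding eigenvalues of $\Sigma$ equal $0.6$.

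## 7 Conclusion and further directions

Under independent Poisson trading, the Hayashi–Yoshida matrix is accurate for all portfolios exactly when $n\gg\chi^2p+\|\Sigma\|\log p$. A single market factor combined with unequal liquidity raises this requirement to $p^2$. Below that level it creates diverging eigenvalues of both signs. An eigenvalue outside the bulk is therefore not, by itself, evidence of a sector.

We have not found the sharp constant in the $p\log p$ regime. Drift, microstructure noise, leverage and dependent trading times are also not covered. For noisy prices, the natural next question is how much of the liquidity effect survives pre-averaging.

## Appendix: Lemmas

The first lemma replaces the dimension in (F1) by a free parameter. This is what removes the logarithms in Proposition 1 when $\chi^2$ is close to $p$.

**Lemma 1.** *Let $G$ be a centred Gaussian Hilbert–Schmidt operator between real separable Hilbert spaces. For every integer $d\ge2$,*
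$$\mathbb E\|G\|^2\le C\big(\|\mathbb EG^*G\|+\|\mathbb EGG^*\|+v(G)^2\log^3d+d^{-1/2}\,\mathbb E\|G\|_{HS}^2\big).$$

*Proof.* Put $h=\mathbb E\|G\|_{HS}^2$. Let $P$ and $Q$ project on the top $d$ eigenvectors of $\mathbb EGG^*$ and $\mathbb EG^*G$. The operator $PGQ$ is covered by (F1).

For $G_1=(1-P)G$ we have $\|\mathbb EG_1G_1^*\|\le h/d$. Wick's formula gives
$$\mathbb E\|G_1^*G_1-\mathbb EG_1^*G_1\|_{HS}^2\le2\operatorname{tr}\big[(\mathbb EG_1G_1^*)^2\big]\le2h^2/d .$$
So $\mathbb E\|G_1\|^2\le\|\mathbb EG^*G\|+h\sqrt{2/d}$. The same argument applies to the adjoint of $G(1-Q)$. Finally, $G=PGQ+G_1+PG(1-Q)$. ∎

For a tensor $\mathcal T$ with four Hilbert space slots and a set $A$ of slots, let $\|\mathcal T\|_A$ be its norm as an operator from the slots in $A$ to the other slots. Such an operator is called a flattening. The next lemma follows from Lemma 1 by the iteration used in [19], which goes back to Haagerup and Pisier.

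**Lemma 2.** *Let $Y_{ij}=\sum_{\alpha,\gamma}g_\alpha g'_\gamma\mathcal T_{\alpha\gamma ij}$, with independent standard normal $g_\alpha$ and $g_\gamma'$. For every integer $d\ge2$,*
$$\mathbb E\|Y\|^2\le C\max_{A\in\{3,4,13,14\}}\|\mathcal T\|_A^2+C\log^6d\,\Big(\max_{A\in\{1,2,34\}}\|\mathcal T\|_A^2+d^{-1/2}\|\mathcal T\|_{HS}^2\Big).$$

*Proof.* Let $\mathcal T'$ be the contraction of $\mathcal T$ with $g'$ in slot 2. Given $g'$, Lemma 1 bounds $\mathbb E\|Y\|^2$ by a constant times
$$\|\mathcal T'\|_3^2+\|\mathcal T'\|_4^2+\|\mathcal T'\|_1^2\log^3d+d^{-1/2}\|\mathcal T'\|_{HS}^2 .$$
Each of these three flattenings is a Gaussian operator in $g'$, with $v$-parameter $\|\mathcal T\|_2$. Their pairs of variance parameters are the squared norms $\|\mathcal T\|_A^2$ for $A=3,14$, for $A=4,13$, and for $A=1,34$. Apply Lemma 1 to each. ∎

For the last lemma, let $\mu$ be the measure $e^{-|I|/2}\,da\,db$ on the intervals $I=(a,b)$ that meet $[0,n]$. Put $\langle I\rangle=1+|I|$ and $m=p+\Lambda\log n$. Call a path $x$ *regular* if, for all $i$ and $I$,
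$$\|x(I)\|^2\le C_0\langle I\rangle^2m,\qquad x^i(I)^2\le C_0\langle I\rangle^2\log n,\qquad\int\langle I\rangle\,x^i(I)^8\,d\mu\le C_0n .$$
The weight $\omega(I)=p+\|x(I)\|^2$ of a regular path satisfies $\omega\lesssim\langle I\rangle^2m$ and $\int\langle I\rangle\,\omega^4d\mu\lesssim np^4$.

Under ($\mathcal A$), for a large constant $C_0$, the path $X$ is regular with probability $1-O(1/n)$. To see this, cover $I$ by at most $2\langle I\rangle$ unit cells. The first two conditions follow from Gaussian concentration for the oscillation on a cell, and a union bound. For the third, the eighth powers of the oscillations of $X^i$ on the cells are independent. By a fourth moment bound, their sum is $O(n)$ except with probability $O(n^{-2})$.

**Lemma 3.** *Assume ($\mathcal A$). Let $x$ be a regular path, and let $\Psi$ be a deterministic function on intervals with values in a separable Hilbert space. Let $N_\Psi$ be the operator on $\mathbb R^p$ with columns $(1-\mathbb E)\sum_{I\in\Pi_i}x^i(I)\Psi(I)$. Then*
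$$\mathbb E\|N_\Psi\|^2\lesssim\|T_\Psi\|+n\psi,\quad\text{where}\quad T_\Psi=\int\Psi\otimes\Psi\;\omega\,d\mu,\quad\psi=\Big(\frac1n\int\|\Psi\|^8d\mu\Big)^{1/4}.$$

*Proof.* For integers $k\ge1$ and $b$, let $\mathcal I_{kb}$ consist of the intervals that meet $[0,n]$, have length in $[k-1,k)$, and start in $[b,b+1)$. The intervals of $\Pi_i$ have intensity $\theta_i^2e^{-\theta_i|I|}$. Given one of them, the number of points in $[b,b+1)$ is dominated by $2+\mathrm{Poisson}(K)$. So Hölder's inequality and the Mecke formula give, for $\phi\ge0$ and $r\in\{2,8\}$,
$$\mathbb E\Big(\sum_{I\in\Pi_i\cap\mathcal I_{kb}}\phi(I)\Big)^r\lesssim e^{-k/2}\int_{\mathcal I_{kb}}\phi^r\,d\mu.\tag{18}$$

Fix $k$, and let $b$ range over one residue class modulo $k+1$. The vectors
$$\xi_{ib}=\sum_{I\in\Pi_i\cap\mathcal I_{kb}}x^i(I)\Psi(I)$$
are then independent, and only $O(pn)$ of them can be nonzero. By symmetrization it suffices to bound $G=\sum_{i,b}g_{ib}\,\xi_{ib}e_i^T$, with independent standard normal $g_{ib}$. Given the $\xi_{ib}$, Lemma 1 with $d=p^2$ bounds $\mathbb E\|G\|^2$ by a constant times
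$$\Big\|\sum_{i,b}\xi_{ib}\otimes\xi_{ib}\Big\|+\max_i\sum_b\|\xi_{ib}\|^2+\log^3n\,\max_i\Big\|\sum_b\xi_{ib}\otimes\xi_{ib}\Big\| .$$

Apply (F2) to the three families $\xi_{ib}$, $\|\xi_{ib}\|e_i$ and $\xi_{ib}\otimes e_i$. By (18) and regularity, the norms of the three expected sums are at most constant multiples of
$$e^{-k/2}\|T_\Psi\|,\qquad e^{-k/2}n\psi,\qquad k^2e^{-k/2}\,\frac{\log n}p\,\|T_\Psi\| .$$
The second bound uses Hölder's inequality, and the third uses $\omega\ge p$. Also,
$$\mathbb E\max_{i,b}\|\xi_{ib}\|^2\le\Big(\sum_{i,b}\mathbb E\|\xi_{ib}\|^8\Big)^{1/4}\lesssim k^2e^{-k/8}(pn)^{1/4}\,\psi\log n .$$
By ($\mathcal A_1$), $\log^4n\lesssim p$ and $(pn)^{1/4}\log^5n\lesssim n$. Hence
$$\mathbb E\|G\|^2\lesssim k^2e^{-k/8}\big(\|T_\Psi\|+n\psi\big).$$
Minkowski's inequality, over the $k+1$ residue classes and over $k$, completes the proof. ∎
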